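\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cov}{\boldsymbol{\Sigma}}
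\newcommand{\SAE}{\mathsf{SAE}_\rho}
\newcommand{\SBAE}{\mathsf{SBAE}_\rho}
\newcommand{\Id}{\mathsf{Id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\title{\textsc{The Price of Biorthogonality in Deep Symmetric Autoencoders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biorthogonal symmetric autoencoders tie each encoding layer to the matching decoding layer, so that the network is a projector. Brivio and Franco found experimentally that this constraint often costs no accuracy. We study how much it can cost. For the LeakyReLU activation, any number of levels $l\ge2$, any latent dimension $r\ge2$ and any large enough width $n$, we construct data of bounded variance on which the error of a fixed unconstrained architecture tends to zero, while the biorthogonal error stays above a positive, architecture-dependent constant. This holds for all biorthogonal networks of the same depth and latent dimension, with arbitrary weights and width up to $n^{1+1/(rl)}$. Two upper bounds, valid when the ambient dimension exceeds the widths involved, show that the example is extremal. At equal depth and roughly double width, an autoencoder with root mean square error $e$ and condition number $\chi$ can be made biorthogonal at an extra error $O(\sqrt{\chi e})$ on data of bounded variance, and our example attains this order. With one more level and a constant factor in width, the loss vanishes for every bilipschitz activation with two distinct positive asymptotic slopes.
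\end{abstract}

\section{Introduction}

Autoencoders entered data analysis as a nonlinear counterpart of principal component analysis \cite{kramer}, and they are now a standard way of compressing the solutions of parametrized PDEs \cite{leecarlberg}. In passing from linear to nonlinear reduction, one loses a useful property. Proper Orthogonal Decomposition (POD) is a projector: a decoded state is encoded back to the code it came from. A generic autoencoder is not. The property can be restored by making each encoding layer a left inverse of the matching decoding layer, which gives the \emph{biorthogonal} autoencoders. This work asks how much accuracy is given up in exchange.

\paragraph{Existing literature.}
Biorthogonal autoencoders were introduced by Otto, Macchio and Rowley \cite{otto}. Brivio and Franco \cite{bf} placed this class, $\SBAE$, inside the class $\SAE$ of all symmetric autoencoders with activation $\rho$, and bounded the optimal errors by means of the Eckart-Young-Schmidt theorem. Their comparison between the two classes \cite[Section 4.1]{bf} is the inequality
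\begin{equation}\label{eq:chain}
\inf_{\bPsi\in\SAE}\err(\bPsi)\le\inf_{\bPsi\in\SBAE}\err(\bPsi),
\end{equation}
where $\err$ is the root mean square reconstruction error. In their experiments the biorthogonal networks were often the more accurate ones, which they took as evidence that the constraint does not limit expressivity \cite[Section 5.3]{bf}. Later work has developed convolutional \cite{licausi} and invertible \cite{botteghi} architectures for model reduction, and sharp error bounds under a different constraint, in which encoder and decoder use the same forward map \cite{medina}. We know of no earlier result that reverses \eqref{eq:chain} for nonlinear networks, or shows that it cannot be reversed.

The closest theory concerns normalizing flows. Padding the data with zeros makes several invertible architectures universal \cite{huang,zhang}, and our upper bounds adapt this idea. Koehler, Mehta and Risteski \cite{koehler} proved that layerwise invertible generators may need to be much deeper than unconstrained ones. Their bound assumes controlled Lipschitz constants, and their unconstrained network has many more parameters per layer. In our lower bound the weights are unrestricted and the constrained network may be the wider one. We also use the counting of linear regions \cite{montufar,telgarsky}, which Lei, Luo, Yau and Gu \cite{lei} applied to encoders.

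\paragraph{Our contribution.}
We prove three results on the gap in \eqref{eq:chain}.
\begin{itemize}
\item[\emph{(i)}] \emph{The inequality cannot be reversed.} For LeakyReLU, at least two levels, latent dimension at least two and large width, its left side can tend to zero while its right side stays bounded below. The architectures are fixed, the variance is bounded, and the biorthogonal network may be wider by a small power of the width (Theorem~\ref{thm:lower}, Corollary~\ref{cor:gap}).
\item[\emph{(ii)}] \emph{At equal depth the loss is a square root.} For any bilipschitz activation, roughly doubling the widths limits the loss to $10\sqrt{\chi\sigma e}$. Here $e$ and $\chi$ are the error and the condition number of the unconstrained network, and $\sigma^2$ is the variance of the data. In the setting of (i) this is attained up to an architecture-dependent factor (Theorem~\ref{thm:same}, Corollary~\ref{cor:sharp}).
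\item[\emph{(iii)}] \emph{One more level removes the loss,} at a constant factor in width. This holds for bilipschitz activations with two distinct positive asymptotic slopes, including both activations used in \cite{bf} (Theorem~\ref{thm:extra}).
\end{itemize}
In (ii) and (iii) the ambient dimension must exceed the enlarged widths. The latent dimension is never changed.

\paragraph{Work organization.}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:lower} builds the example and proves the lower bound, and Section~\ref{sec:upper} proves the upper bounds. Three routine proofs are in Appendix~\ref{app}.

\section{Mathematical background and notation}\label{sec:notation}

\paragraph{Probability setting.}
The datum is a square-integrable random vector $\bu\in\R^{n_0}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\bu\|_{L^2}^2:=\E\|\bu\|^2$. The covariance matrix $\cov[\bu]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{n_0}$ and trace $\sigma^2$.

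\paragraph{Symmetric autoencoders.}
Let $\rho:\R\to\R$ be bilipschitz, acting componentwise on vectors. Fix a \emph{skeleton} $n_0>n_1\ge\dots\ge n_l$ with $l\ge2$ levels, and let $r:=n_l$ be the latent dimension. An element $\bPsi$ of $\SAE(n_0,\dots,n_l)$ consists of affine maps $A_j:\R^{n_{j-1}}\to\R^{n_j}$ and $B_j:\R^{n_j}\to\R^{n_{j-1}}$, $j=1,\dots,l$. Its encoder, decoder and reconstruction map are
\[
F:=A_l\circ\rho\circ\dots\circ\rho\circ A_1,\qquad
G:=B_1\circ\rho^{-1}\circ\dots\circ\rho^{-1}\circ B_l,\qquad
\mathscr{R}:=G\circ F .
\]
This is the definition of \cite{bf}, except that we omit the two activations at the bottleneck, which cancel. The autoencoder belongs to $\SBAE(n_0,\dots,n_l)$ if
\[
A_j\circ B_j=\Id\qquad\text{for all }j=1,\dots,l .
\]
We define its error and its condition number as
\[
\err(\bPsi):=\|\bu-\mathscr{R}(\bu)\|_{L^2},\qquad
\cond(\bPsi):=\max\{1,\Lip(F)\Lip(G)\}.
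\]

\paragraph{Linear regions.}
The LeakyReLU with slopes $\alpha,\beta>0$, $\alpha\ne\beta$, equals $\alpha t$ for $t<0$ and $\beta t$ for $t\ge0$. Its inverse is again a LeakyReLU. Two inputs of a LeakyReLU network lie in the same \emph{cell} if the same hidden neurons have negative pre-activation at both. The cells of the first $j$ hidden layers are defined in the same way, and for $j=0$ the only cell is the whole space. We use the following standard count \cite{montufar,telgarsky}.

\begin{lemma}\label{lem:cells}
Cells are convex, and the network is affine on each of them. If layer $j+1$ has at most $M$ neurons, then a convex set of dimension at most $k$ lying in one cell of the first $j$ layers meets at most $(M+1)^k$ cells of the first $j+1$ layers.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Limits of biorthogonal autoencoders}\label{sec:lower}

In this section $\rho$ is a LeakyReLU, $l\ge2$ and $r\ge2$. We put $L:=l-1$ and $d:=r+1$.

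The argument rests on the identity $A_1\circ B_1=\Id$. It implies that any affine function read by a first-layer neuron of the encoder is produced, up to one application of $\rho^{-1}$, by the decoder \emph{without its last hidden layer}. We therefore build data with a coordinate, the \emph{key}, that takes all the layers of the decoder to write and all the layers of the encoder to read. One part of the data enforces the first requirement, and another part enforces the second.

\subsection{Construction of the data}

Given a width $n$, let $M:=\lfloor n^{1+1/(rl)}\rfloor$. Let $m$ be the largest multiple of $2d$ with $(r+3)^2(m+3)\le n$, and put $N:=m^L$. We take $n$ so large that
\begin{equation}\label{eq:sizes}
(M+1)^{rL-1}<N^r,\qquad
\Big(1+\frac{2dM}{N}\Big)(M+1)^{L-1}\le\frac{N}{2d},\qquad
2n+r\le M .
\end{equation}
This is possible because $N$ has order $n^L$, while $\gamma:=1+1/(rl)$ satisfies $\gamma(rL-1)<rL$, $\gamma(L-1)<L$ and $\gamma L<2L$. We also set
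\[
P:=(M+1)^{dL},\qquad \delta:=\frac{1}{128\,rdNP},\qquad \theta:=\frac1{6N^2}.
\]
Points of $\R^{r+2}$ are written $(\kappa,\bx,y)\in\R\times\R^r\times\R$. The key is $\kappa$.

\paragraph{The fence.}
For $\mathbf{j}\in\{N,\dots,2N-1\}^r$, consider the \emph{panel}
\[
\Big\{(\kappa,\bx,y)\;:\;\bx\in\mathbf{j}+[\tfrac14,\tfrac34]^r,\quad \kappa=j_1-x_1,\quad y=\textstyle\sum_{k=1}^rN^{k-1}j_k\Big\}.
\]
These $N^r$ panels are $r$-dimensional. Their affine hulls are pairwise disjoint, because the values of $y$ differ. On each panel, $\kappa$ takes every value in $[-\frac34,-\frac14]$. Let $\mathbf{f}$ be uniformly distributed on the union of the panels, which we call the fence.

\paragraph{The stack.}
For $h\in\{0,\dots,N/2-1\}$ and $b\in\{0,1\}$, consider the \emph{sheet}
\begin{equation}\label{eq:sheet}
S_{h,b}:=\big\{(s,\bx)\in\R\times[0,1]^r\;:\;s=2h+\tfrac14+\tfrac14x_{p}+\delta b\big\},\qquad p:=h\bmod d,
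\end{equation}
with the convention $x_0:=0$. On $S_{h,b}$ we have $s\in[2h+\frac14,2h+\frac34]$. The sheets thus come in close parallel pairs, whose normals run cyclically through a basis of $\R^d$. Let $\mathbf{s}=(s,\bx)$ be the random point obtained by drawing $h$, $b$ and $\bx$ uniformly and independently.

\paragraph{The datum.}
Let $\Lambda\ge1$, and let $i$ be uniform on $\{0,\dots,N/d-1\}$ and independent of $\mathbf{s}$. By an independent fair coin, set
\begin{equation}\label{eq:data}
\bp_\Lambda:=\mathbf{f}\qquad\text{or}\qquad\bp_\Lambda:=(s/\Lambda,\;\bx,\;i+\theta s).
\end{equation}
The second case consists of $N/d$ affine copies of the stack. We have $\|\bp_\Lambda\|\le D$ for a constant $D$ independent of $\Lambda$. Finally, for $n_0>n$, we let
\begin{equation}\label{eq:u}
\bu:=(\bp_\Lambda,\bxi),\qquad\eta:=\|\bxi\|_{L^2},
\end{equation}
where the noise $\bxi\in\R^{n_0-r-2}$ is square-integrable, rotation invariant and independent of everything else.

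\subsection{An accurate unconstrained autoencoder}

The next lemma is a version of the digit extraction technique \cite{bartlett}.

\begin{lemma}\label{lem:digits}
Let $K\subset\R^q$ be a set of points $\bz=(s,\bz')$ on which $\bz'$ is bounded and $\dist(s,\{0,\dots,N\})\ge\frac14$. Given affine maps $\psi,\psi_0,\dots,\psi_{m-1}$ with a common target space, let
\[
\Phi(\bz):=\psi_{\lfloor s\rfloor\bmod m}(\bz,\lfloor s\rfloor)\quad\text{if }0<s<N,\qquad\Phi(\bz):=\psi(\bz)\quad\text{otherwise}.
\]
For any LeakyReLU, $\Phi$ agrees on $K$ with a network having $L$ hidden layers of width $(m+3)(q+3)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:sae}
There is a constant $C_0$ with the following property. For each $\Lambda\ge1$, some $l$-level autoencoder $\bPsi_\Lambda\in\SAE(n_0,n,\dots,n,r)$ satisfies $\mathscr{R}(\bu)=(\bp_\Lambda,\mathbf{0})$ and $\cond(\bPsi_\Lambda)\le C_0\Lambda$. In particular, $\err(\bPsi_\Lambda)=\eta$.
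\end{proposition}
\begin{proof}
We give a point of the fence the code $\bc:=\bx\in(N,2N)^r$. A point of the $i$th copy of $S_{h,b}$ gets the code
\[
\bc:=\tfrac14\mathbf{1}+\tfrac12\bx+(2h+b)\,\mathbf{e}_1+(di+p)\,\mathbf{e}_2\in(0,N)^r,\qquad p=h\bmod d .
\]
All coordinates of all codes have fractional part in $[\frac14,\frac34]$.

The encoder discards $\bxi$ and forms $s:=\Lambda\kappa$. On the fence, $s\le-\frac14$. On the stacks, $\lfloor s\rfloor=2h$, and $\lfloor s\rfloor\bmod m$ determines $p$ because $2d$ divides $m$. For fixed $p$, the bit $b$ is an affine function of $(s,\bx,\lfloor s\rfloor)$ by \eqref{eq:sheet}, and $i=y-\theta s$. Hence Lemma~\ref{lem:digits} gives a network of width $(m+3)(r+5)\le n$ that computes $\bc$ from $(s,\bx,y)$. This network does not depend on $\Lambda$, so $\Lip(F)=O(\Lambda)$.

The decoder runs $r+2$ networks from Lemma~\ref{lem:digits} in parallel, each with $q=r$ and $\psi=0$. The first uses $c_1$ in the role of $s$. On the stacks, $\lfloor c_1\rfloor\bmod m$ determines $b$ and $p$, so it can output $x_k$ for $k\ne2$, as well as $s-\frac14x_2\mathbf{1}_{\{p=2\}}$. The second uses $c_2$. Since $\lfloor c_2\rfloor\bmod m$ also determines $p$, it can output $x_2$, $i$ and $\frac14x_2\mathbf{1}_{\{p=2\}}$. Both vanish on the codes of the fence. For each $k=1,\dots,r$, a further network uses $c_k-N$. It outputs $(x_k,j_k)$ on the codes of the fence and vanishes on those of the stacks.

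The point $\bp_\Lambda$ is a linear function of all these outputs, with coefficients bounded uniformly in $\Lambda\ge1$. Thus $\Lip(G)=O(1)$. The total width is $(r+2)(m+3)(r+3)\le n$, and we fill the layers with idle neurons.
\end{proof}

\subsection{Two geometric obstructions}

We first show that an accurate encoder of the stack needs many cells along lines in the direction of $s$, whatever the decoder is.

\begin{lemma}\label{lem:stack}
There is $c_1>0$ with the following property. Let $f:\R\times\R^r\to\R^r$ be affine on each set of a partition into at most $P$ convex cells. Let $X_f$ be the set of $\bx\in[0,1]^r$ for which $[0,N]\times\{\bx\}$ meets at most $N/(2d)$ cells. If $X_f$ has volume $|X_f|\ge\frac14$, then
\[
\E\|\mathbf{s}-g(f(\mathbf{s}))\|^2\ge c_1\qquad\text{for every Borel map }g:\R^r\to\R^d .
\]
\end{lemma}
\begin{proof}
Consider the $N/(2d)$ open intervals $I_q:=(2dq,2d(q+1))\subset[0,N]$. For $\bx\in X_f$, the cells divide $[0,N]\times\{\bx\}$ into intervals with fewer than $N/(2d)$ division points. Hence some $I_q\times\{\bx\}$ lies in a single cell.

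For given $q$ and a given cell, the set of $\bx\in[0,1]^r$ such that $I_q\times\{\bx\}$ lies in that cell is convex. At most $NP$ such sets cover $X_f$, so one of them has volume at least $1/(4NP)$. The volume of a convex body is at most its inradius times its surface area, and inside the unit cube the surface area is at most $2r$ (see, e.g., \cite{schneider}). This set therefore contains an open ball $U$ of radius $1/(8rNP)=16d\delta$, and $f$ is affine on $I_q\times U$.

Let $\bv=(v_s,v_1,\dots,v_r)\ne\mathbf{0}$ lie in the kernel of the linear part of $f$ there. Put $\nu_p:=v_s-v_p/4$ for $p=0,\dots,r$, with $v_0:=0$. Since $v_s=\nu_0$ and $v_p=4(\nu_0-\nu_p)$, we have $\|\bv\|_\infty\le8\max_p|\nu_p|$. Choose $p$ attaining the maximum, and scale $\bv$ so that $\nu_p=\delta$. Then $\delta/2\le\|\bv\|\le8d\delta$.

Set $h:=dq+p$, so that $s\in I_q$ on both $S_{h,0}$ and $S_{h,1}$. Let $U'$ be the ball concentric with $U$ and of half its radius. If $\bz=(s,\bx)\in S_{h,0}$ and $\bx\in U'$, then $\bz+\bv\in S_{h,1}$, and both points lie in $I_q\times U$. They have the same image under $f$, so their squared errors add up to at least $\|\bv\|^2/2\ge\delta^2/8$. Each sheet has probability $1/N$, and integrating over $U'$ gives the claim with $c_1:=|U'|\delta^2/(8N)$.
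\end{proof}

Next, a decoder that approximates the fence needs many cells along the level sets of the key.

\begin{lemma}\label{lem:fence}
There is $c_2>0$ with the following property. Let $\Gamma:\R^r\to\R^{r+2}$ be affine on each set of a partition into at most $P$ convex cells, and let $\Gamma_1$ be its first component. Suppose that, for all but finitely many $t$, the level set $\{\Gamma_1=t\}$ meets fewer than $N^r$ cells. Then
\[
\E\big[\dist(\mathbf{f},\Gamma(\R^r))^2\big]\ge2c_2^2 .
\]
\end{lemma}
\begin{proof}
Otherwise there are such maps $\Gamma^k$, with cells $Q^k_1,\dots,Q^k_P$ (some possibly empty), for which $\dist(\mathbf{f},\Gamma^k(\R^r))\to0$ almost surely. Intersect each $\Gamma^k(Q^k_q)$ with a fixed open ball containing the fence, and take the closure. By the Blaschke selection theorem \cite{schneider}, we may pass to a subsequence along which, for each $q$, these sets are all empty or converge in Hausdorff distance to a compact convex set $K_q$. We have $\dim K_q\le r$, because affine independence of $r+2$ points is an open condition.

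The sets $K_q$ cover almost all of the fence. Fix a panel, and consider those $K_q$ that meet it in positive $r$-dimensional measure. They lie in the affine hull of the panel. Their union is closed and contains almost all of the panel, hence all of it. As the affine hulls are disjoint, different panels use different indices $q$.

Choose $t\in(-\frac34,-\frac14)$ that is exceptional for no $\Gamma^k$, and is neither the minimum nor the maximum of $\kappa$ on any $K_q$. Every panel has a point with $\kappa=t$. Thus there are $N^r$ indices $q$ for which $\kappa$ takes values on both sides of $t$ on $K_q$. For large $k$ the same holds on $\Gamma^k(Q^k_q)$. By convexity, $\{\Gamma^k_1=t\}$ meets all these $N^r$ cells, a contradiction.
\end{proof}

\subsection{The lower bound}

The next lemma is the only place where biorthogonality is used. It says that an accurate biorthogonal autoencoder has no first-layer neuron that reads the key alone.

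\begin{lemma}\label{lem:blind}
There are $\varepsilon_0>0$ and $C_1\ge1$, independent of $\Lambda$ and $\bxi$, with the following property. Let $\bPsi\in\SBAE(n_0,m_1,\dots,m_{l-1},r)$ have $m_1\le M$ and $\varepsilon:=\err(\bPsi)\le\varepsilon_0$. If
\begin{equation}\label{eq:neuron}
a\kappa+\bw^\top(\bx,y)+\bg^\top\bxi+a_0
\end{equation}
is a component of $A_1$, then $|a|\le C_1\big(\|\bw\|_\infty+(\varepsilon+\eta)\|\bg\|\big)$.
\end{lemma}
\begin{proof}
We may assume $a\ne0$. Define
\[
\Pi(\kappa,\bx,y,\bxi):=\big(\kappa+a^{-1}[\bw^\top(\bx,y)+\bg^\top\bxi],\;\bx,\;y\big),\qquad\Gamma:=\Pi\circ G .
\]
The map $\Gamma$ is affine on the cells of $G$, of which there are at most $(M+1)^{rL}\le P$. Write $G=B_1\circ\rho^{-1}\circ Z$, where $Z$ has $L-1$ hidden layers. Biorthogonality gives $A_1\circ G=\rho^{-1}\circ Z$. Hence the level sets of $\Gamma_1$ are the level sets of one component of $Z$.

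That component is affine on each of the at most $(M+1)^{r(L-1)}$ cells of $Z$. Exclude the finitely many values it takes on cells where it is constant. Any other level set meets each cell of $Z$ in a convex set of dimension at most $r-1$. By Lemma~\ref{lem:cells} and \eqref{eq:sizes}, the level set meets at most
\[
(M+1)^{r(L-1)}(M+1)^{r-1}=(M+1)^{rL-1}<N^r
\]
cells of $G$. So Lemma~\ref{lem:fence} applies to $\Gamma$.

Write $\mathscr{R}(\bu)=(\hat\bp,\hat\bxi)$. Then $\|\hat\bp\|_{L^2}\le D+\varepsilon$ and $\|\hat\bxi\|_{L^2}\le\eta+\varepsilon$. Since $\Pi(\mathscr{R}(\bu))\in\Gamma(\R^r)$ and the fence has probability $\frac12$,
\[
c_2\le\|\bp_\Lambda-\Pi(\mathscr{R}(\bu))\|_{L^2}\le\varepsilon+|a|^{-1}\big[(D+\varepsilon)\|\bw\|+(\varepsilon+\eta)\|\bg\|\big].
\]
The claim follows with $\varepsilon_0:=\min\{1,c_2/2\}$ and $C_1:=\max\{1,2\sqrt d\,(D+1)/c_2\}$.
\end{proof}

On the stacks the key has size of order $1/\Lambda$, so in every first-layer neuron it is now masked by the other terms. This gives the main result.

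\begin{theorem}\label{thm:lower}
Let $\rho$ be a LeakyReLU, $l\ge2$ and $r\ge2$. For every sufficiently large $n$ and every $n_0>n$, there are constants $c>0$ and $C\ge1$ such that the following holds for the datum \eqref{eq:u}, for every $\Lambda\ge2C$ and every choice of the noise.
\begin{itemize}
\item[(i)] Some $l$-level autoencoder in $\SAE(n_0,n,\dots,n,r)$ has error $\eta$ and condition number at most $C\Lambda$.
\item[(ii)] If $m_1\le n^{1+1/(rl)}$, the error $\varepsilon$ of every autoencoder in $\SBAE(n_0,m_1,\dots,m_{l-1},r)$ satisfies
\begin{equation}\label{eq:master}
\varepsilon^2\ge c\;\Prob\big(\Lambda\|\bxi\|>C(\varepsilon+\eta)\big).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Let $C:=\max\{C_0,C_1\sqrt{n_0}/\theta\}$ and $c:=\min\{\varepsilon_0^2,\theta^2c_1/8\}$. Part (i) is Proposition~\ref{prop:sae}. For (ii) we may assume $\varepsilon\le\varepsilon_0$. We condition on the second case of \eqref{eq:data} and on $\|\bxi\|=R$, where $\Lambda R>C(\varepsilon+\eta)$. It suffices to show that the conditional mean squared error is at least $\theta^2c_1/4$. Let $F$ and $G$ be the encoder and the decoder, and put
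\[
f_{i,\bxi}(s,\bx):=F(s/\Lambda,\;\bx,\;i+\theta s,\;\bxi).
\]
This is a network on $\R^d$ with $L$ hidden layers, so it has at most $P$ cells.

\emph{Step 1: a first-layer neuron rarely switches as $s$ varies.} The pre-activation \eqref{eq:neuron} equals
\[
\Big(\frac a\Lambda+\theta w_d\Big)s+Y,\qquad Y:=\sum_{k=1}^rw_kx_k+w_d\,i+\bg^\top\bxi+a_0 .
\]
Let $\Omega:=\max\{\|\bw\|_\infty,R\|\bg\|/\sqrt{n_0}\}$. By Lemma~\ref{lem:blind} and the choice of $C$,
\[
\frac{|a|}\Lambda\le\frac{C_1}{\Lambda}\|\bw\|_\infty+\frac{C_1}{C}R\|\bg\|\le2\theta\Omega .
\]
The slope in $s$ is thus at most $3\theta\Omega$ in absolute value. Say that the neuron \emph{switches} if its pre-activation is negative for some $s\in[0,N]$ and nonnegative for another. This is impossible if $\Omega=0$. Otherwise it requires $|Y|\le3N\theta\Omega=\Omega/(2N)$.

We bound the probability of this event over the independent variables $\bx,i,\bxi$, by conditioning on all but one of them. If $\Omega=|w_k|$ with $k\le r$, it is at most $1/N$, since $x_k$ is uniform on $[0,1]$. If $\Omega=|w_d|$, at most one value of $i$ qualifies, so it is at most $d/N$. In the remaining case, recall that a coordinate of a uniform point on the unit sphere of $\R^k$, $k\ge3$, has density at most $\sqrt k$. Then $\bg^\top\bxi$ has density at most $1/\Omega$, and the probability is at most $1/N$. So each neuron switches with probability at most $d/N$.

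\emph{Step 2: the remaining layers give too few cells.} By Markov's inequality, with probability at least $\frac12$ at most $2dM/N$ first-layer neurons switch. In that case Lemma~\ref{lem:cells} and \eqref{eq:sizes} show that $[0,N]\times\{\bx\}$ meets at most
\[
(1+2dM/N)(M+1)^{L-1}\le N/(2d)
\]
cells of $f_{i,\bxi}$. Hence the volume $|X_{f_{i,\bxi}}|\in[0,1]$ has mean at least $\frac12$ over $(i,\bxi)$. It is therefore at least $\frac14$ with probability at least $\frac14$.

\emph{Step 3: conclusion.} Fix such a pair $(i,\bxi)$. Let $G_{\bx}$ and $G_y$ be the $\bx$ and $y$ components of $G$, and put $g:=((G_y-i)/\theta,\,G_{\bx})$. Since $\theta\le1$,
\[
\|\bu-\mathscr{R}(\bu)\|\ge\theta\,\|\mathbf{s}-g(f_{i,\bxi}(\mathbf{s}))\| .
\]
By Lemma~\ref{lem:stack}, the mean squared error given $(i,\bxi)$ is at least $\theta^2c_1$. Averaging over $(i,\bxi)$ completes the proof.
\end{proof}

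\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:lower}, let $\bxi$ be a centered isotropic Gaussian vector with $0<\eta\le1/(4C)$, and take $\Lambda=1/\eta$. Then $\|\bu\|_{L^2}\le D+1$ and
\[
\inf_{\SAE(n_0,n,\dots,n,r)}\err\le\eta,\qquad
\inf_{\SBAE(n_0,m_1,\dots,m_{l-1},r)}\err\ge\frac14\min\Big\{\sqrt{3c},\frac1{C}\Big\}.
\]
\end{corollary}
\begin{proof}
Since $\E\|\bxi\|^4\le3\eta^4$, the Paley-Zygmund inequality gives $\Prob(\Lambda\|\bxi\|>\frac12)\ge\frac3{16}$. If $C(\varepsilon+\eta)\le\frac12$, then \eqref{eq:master} yields $\varepsilon^2\ge3c/16$. Otherwise $\varepsilon>1/(2C)-\eta\ge1/(4C)$.
\end{proof}

Letting $\eta\to0$, we see that the right side of \eqref{eq:chain} is not bounded by any function of the left side that tends to zero with it. This is so even if the function may depend on the skeleton and on a bound for the variance.

\begin{remark}
The proof uses only the outermost constraint $A_1\circ B_1=\Id$. Moreover, the unconstrained autoencoder of Proposition~\ref{prop:sae} satisfies $F(\mathscr{R}(\bu))=F(\bu)$ almost surely. It is thus representation consistent on the data, and the loss comes from imposing consistency layer by layer on the whole space.
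\end{remark}

\section{Biorthogonal simulation of unconstrained autoencoders}\label{sec:upper}

We return to a general bilipschitz $\rho$, a general square-integrable $\bu$ and any latent dimension $r\ge1$. Given a skeleton $(n_0,\dots,n_l)$, we put
\[
k_j:=2n_j+r,\qquad j=1,\dots,l-1 .
\]
We shall use repeatedly that $\mathscr{R}(\bu)\in L^2$ depends continuously on the weights and biases, by dominated convergence.

\subsection{Preliminary considerations}

Call $\varphi:\R\to\R$ \emph{admissible} if it is the pointwise limit of a uniformly bilipschitz sequence of functions of the form $t\mapsto a\rho(bt+t_0)+a_0$. The identity is admissible, as one sees by zooming in at a point where $\rho$ is differentiable; compare \cite{kidger}. If $\rho(t)/t$ tends to $\alpha$ at $-\infty$ and to $\beta$ at $+\infty$, with $\alpha\neq\beta$ positive, then the LeakyReLU with these slopes is admissible, being the limit of $\rho(kt)/k$ as $k\to\infty$.

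\begin{lemma}\label{lem:mixed}
Consider a biorthogonal autoencoder in which each hidden neuron of the encoder has its own admissible activation, and the matching neuron of the decoder has the inverse one. Its reconstruction of $\bu$ is an $L^2$ limit of reconstructions by elements of $\SBAE$ with the same skeleton.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The inner levels can be made biorthogonal by running the encoder, the decoder and the code on three separate tracks. For $\bPsi\in\SAE(n_0,\dots,n_l)$, write $F=\mathcal{F}\circ A_1$ and $G=B_1\circ\mathcal{G}$, where $\mathcal{F}$ and $\mathcal{G}$ collect the remaining factors. With $\bx_1:=A_1(\mathbf{0})$, define a Lipschitz map of $\R^{k_1}=\R^{n_1}\times\R^{n_1}\times\R^r$ into itself by
\[
\mathcal{K}(\bx,\by,\bz):=(\bx_1,\mathcal{G}(\bc),\bc),\qquad\bc:=\mathcal{F}(\bx)-F(\mathbf{0})+\bz .
\]

\begin{lemma}\label{lem:core}
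Suppose that the weight matrices of $\bPsi$ have full rank. Let $\hat\rho$ act as $\rho$ on the first two tracks and as the identity on the third. There are affine maps $\hat A_j,\hat B_j$, $j=2,\dots,l$, between spaces of dimensions $k_1,\dots,k_{l-1},r$, such that $\hat A_j\circ\hat B_j=\Id$ and
\[
\mathcal{K}=\hat\rho^{-1}\circ\hat B_2\circ\dots\circ\hat\rho^{-1}\circ\hat B_l\circ\hat A_l\circ\hat\rho\circ\dots\circ\hat A_2\circ\hat\rho .
\]
\end{lemma}
\begin{proof}
Let $\bx_j:=A_j(\rho(\bx_{j-1}))$, so that $\bx_l=F(\mathbf{0})$. For $2\le j<l$, choose an affine right inverse $A_j^\dagger$ of $A_j$ with $A_j^\dagger(\bx_j)=\rho(\bx_{j-1})$, and an affine left inverse $B_j^\dagger$ of $B_j$. Put $\hat A_j:=A_j\oplus B_j^\dagger\oplus\Id$ and $\hat B_j:=A_j^\dagger\oplus B_j\oplus\Id$. At the bottleneck, put
\[
\hat A_l(\bx,\by,\bz):=A_l(\bx)-\bx_l+\bz,\qquad\hat B_l(\bc):=(\rho(\bx_{l-1}),B_l(\bc),\bc).
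\]
Each pair is biorthogonal. The encoding half returns $\mathcal{F}(\bx)-\bx_l+\bz$, and the decoding half maps $\bc$ to $(\bx_1,\mathcal{G}(\bc),\bc)$.
\end{proof}

Only the outermost level remains to be treated. We do this in two ways.

\subsection{Equal depth: a square-root law}

The first way is to let the decoder write a small copy of its output in directions where the data vary little. These directions play the part of the zero padding in \cite{huang,zhang}. A smaller copy disturbs the output less, but the encoder must amplify it more, together with the data in those directions. Balancing the two effects gives a square root.

\begin{theorem}\label{thm:same}
Let $\rho$ be bilipschitz and $\bPsi\in\SAE(n_0,\dots,n_l)$, with $n_0>k_1$. Put $e:=\err(\bPsi)$, $\chi:=\cond(\bPsi)$ and $\tau^2:=\min\{e^2,\sum_{i=n_0-k_1}^{n_0}\lambda_i\}$, $\tau\ge0$. Then
\begin{equation}\label{eq:sqrt}
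\inf_{\SBAE(n_0,k_1,\dots,k_{l-1},r)}\err\;\le\;e+10\sqrt{\chi\sigma\tau}\;\le\;e+10\sqrt{\chi\sigma e}.
\end{equation}
\end{theorem}
\begin{proof}
Coordinate projections centered at $\E\bu$, with identity activations, show that the infimum is at most $\sigma$ (Lemma~\ref{lem:mixed}). We may thus assume $\sigma>0$, $e\le\sigma$ and $\chi\tau\le\sigma$. After rescaling the code, $\Lip(F)\le1$ and $\Lip(G)\le\chi$.

Let $V$ be an $n_1$-dimensional affine subspace containing the range of $B_1$. Move the origin to the point of $V$ nearest to $\E\bu$. Then $V$ is linear and $\|\E\bu\|\le\|\E[\bu-\mathscr{R}(\bu)]\|\le e$. Hence $\|\bu\|_{L^2}\le\sqrt2\,\sigma$, and
\begin{equation}\label{eq:four}
\|\bu\|_{L^2}+\|\mathscr{R}(\bu)\|_{L^2}\le(2\sqrt2+1)\sigma\le4\sigma .
\end{equation}

\emph{Step 1: directions of small variance.} There is a subspace $W\perp V$ of dimension $n_1+r$ whose orthogonal projector satisfies $\|P_W\bu\|_{L^2}\le\tau$. Indeed, the span of the last $k_1+1$ eigenvectors of $\cov[\bu]$ contains a subspace $W$ of that dimension orthogonal to $V$ and to $\E\bu$. Then $\E\|P_W\bu\|^2$ is at most the sum of the corresponding eigenvalues. It is also at most $e^2$, because $P_W\mathscr{R}(\bu)=\mathbf{0}$.

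Choose linear isometries $J_1:V\to W$ and $J_2:\R^r\to W$ with orthogonal ranges, regarded as maps into $\R^{n_0}$. For $0<t\le1$, set $S:=\Id-P_W-t^{-1}J_1^*$ and
\[
\tilde F(\bv):=F(S\bv)+t^{-1}J_2^*\bv,\qquad
\tilde G(\bc):=G(\bc)+tJ_1G(\bc)+tJ_2(\bc-F(\mathbf{0})).
\]

\emph{Step 2: the error of $\tilde G\circ\tilde F$.} We have $\|\tilde F(\bv)-F(\bv)\|\le3t^{-1}\|P_W\bv\|$ and $\Lip(\tilde G)\le\sqrt3\chi\le2\chi$. Also $\|\tilde G(F(\bv))-\mathscr{R}(\bv)\|\le t(\|\mathscr{R}(\bv)\|+\|\bv\|)$. By \eqref{eq:four},
\[
\|\tilde G(\tilde F(\bu))-\mathscr{R}(\bu)\|_{L^2}\le6\chi\tau/t+4\sigma t .
\]
For $t=\sqrt{\chi\tau/\sigma}$ the right side is $10\sqrt{\chi\sigma\tau}$. If $\tau=0$, we let $t\to0$ instead.

\emph{Step 3: $\tilde G(\tilde F(\bu))$ is a limit of biorthogonal reconstructions.} With $V,J_1,J_2,t$ fixed, this random vector depends continuously on $\bPsi$. After an arbitrarily small perturbation, we may assume that all weight matrices have full rank, that $B_1$ maps onto $V$, and that $A_1$ maps $W^\perp$ onto $\R^{n_1}$. Define
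\begin{align*}
\hat A_1(\bv)&:=\big(A_1(S\bv),\;B_1^{-1}(P_V\bv),\;F(\mathbf{0})+t^{-1}J_2^*\bv\big),\\
\hat B_1(\bx_1,\by,\bz)&:=B_1(\by)+tJ_1B_1(\by)+tJ_2(\bz-F(\mathbf{0})).
\end{align*}
The values of $\hat B_1$ lie in the kernel of $S$, so $\hat A_1\circ\hat B_1=\Id$ on the affine subspace $\{\bx=\bx_1\}$ of $\R^{k_1}$.

The linear map $\bv\mapsto(S\bv,P_V\bv,J_2^*\bv)$ is injective. Indeed, if all three components vanish, then $P_VS\bv=\mathbf{0}$ gives $J_1^*\bv=\mathbf{0}$, so $P_W\bv=\mathbf{0}$ and $\bv=S\bv=\mathbf{0}$. By dimension, the map is onto $W^\perp\times V\times\R^r$. Thus $\hat A_1$ is surjective, and $\hat B_1$ extends to an affine right inverse of $\hat A_1$ on all of $\R^{k_1}$. Finally, $\tilde G\circ\tilde F=\hat B_1\circ\mathcal{K}\circ\hat A_1$, and Lemmas~\ref{lem:mixed} and~\ref{lem:core} conclude the proof.
\end{proof}

The example of Section~\ref{sec:lower} attains \eqref{eq:sqrt} simultaneously in the error and in the condition number.

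\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:lower}, let $n_0>2n+r$, $\Lambda\ge2C$ and $0<\eta\le1/\Lambda$. Let $\bxi$ be uniform on the sphere of radius $\sqrt{\eta/\Lambda}$ with probability $\Lambda\eta$, and zero otherwise. Then $\bPsi_\Lambda$ has error $\eta$ and condition number at most $C\Lambda$, while for $l$-level biorthogonal autoencoders
\[
c'\sqrt{\Lambda\eta}\;\le\inf_{\SBAE(n_0,\,2n+r,\,\dots,\,2n+r,\,r)}\err\;\le\;C'\sqrt{\Lambda\eta},
\]
with $c',C'>0$ independent of $\Lambda$ and $\eta$.
\end{corollary}
\begin{proof}
We have $\|\bxi\|_{L^2}=\eta\le\sqrt{\Lambda\eta}/(2C)$ and $\sigma\le D+1$, so the upper bound follows from Theorem~\ref{thm:same}. By \eqref{eq:sizes}, Theorem~\ref{thm:lower} covers this skeleton. If $C(\varepsilon+\eta)<\sqrt{\Lambda\eta}$, then \eqref{eq:master} gives $\varepsilon^2\ge c\Lambda\eta$. Otherwise $\varepsilon\ge\sqrt{\Lambda\eta}/C-\eta\ge\sqrt{\Lambda\eta}/(2C)$.
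\end{proof}

\subsection{One more level: no loss}

The second way uses the fact that the constraint only prescribes what the encoder does on the outputs of the decoder. We place those outputs in a hyperplane that the data avoid. One additional layer can then act differently on that hyperplane and away from it.

\begin{theorem}\label{thm:extra}
Let $\rho$ be bilipschitz, and suppose that $\rho(t)/t$ has distinct positive limits $\alpha$ at $-\infty$ and $\beta$ at $+\infty$. Let $n_0>3k_1+2$. For every $\bPsi\in\SAE(n_0,\dots,n_l)$, the reconstruction $\mathscr{R}(\bu)$ is an $L^2$ limit of reconstructions by elements of $\SBAE(n_0,3k_1+2,k_1,\dots,k_{l-1},r)$. In particular,
\[
\inf_{\SBAE(n_0,\,3k_1+2,\,k_1,\,\dots,\,k_{l-1},\,r)}\err\;\le\inf_{\SAE(n_0,\,n_1,\,\dots,\,n_{l-1},\,r)}\err .
\]
\end{theorem}
\begin{proof}
Put $k:=k_1$, and let $\varphi$ be the LeakyReLU with slopes $\alpha,\beta$. We may assume that the weight matrices of $\bPsi$ have full rank. We have $\mathscr{R}=B\circ\mathcal{K}\circ A$ for the affine maps $A:=(A_1,\mathbf{0},F(\mathbf{0}))$ and $B(\bx,\by,\bz):=B_1(\by)$.

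Since $\mathcal{K}$ is Lipschitz, we may perturb $B$ slightly. We first make it injective. We then translate it so that its range lies in a hyperplane that contains $\bu$ with probability zero; among parallel hyperplanes, only countably many fail this. Choose affine coordinates
\[
(\bv,w,\bzeta_0,\bzeta_1,\zeta_2,\boldsymbol{\omega})\in\R^k\times\R\times\R^k\times\R^k\times\R\times\R^{n_0-3k-2}
\]
on $\R^{n_0}$ in which $B(\bv)=(\bv,0,\dots,0)$ and the hyperplane is $\{w=0\}$. Below, a scalar added to a vector is added to each entry.

\emph{Step 1: two biorthogonal levels.} For $t>0$ and $T\ge1$, define affine functions on $\R^{n_0}$ by
\[
\ba:=A+t\bzeta_0,\quad q:=T^2w,\quad q':=q+t\zeta_2,\quad\bp:=\bv-\ba+q,\quad\bp':=\bp+t\bzeta_1 .
\]
Let $\hat A_0:=(\ba,\;\bp+T,\;\bp'-T,\;q+T,\;q'-T)$, with values in $\R^{3k+2}$. From these values one recovers
\begin{equation}\label{eq:inverse}
\bv=\ba+\bp-q,\qquad w=q/T^2,\qquad\bzeta_1=(\bp'-\bp)/t,\qquad\zeta_2=(q'-q)/t .
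\end{equation}
On $\{\boldsymbol{\omega}=\mathbf{0}\}$ one then recovers $\bzeta_0$ from $\ba$, provided that $\partial A/\partial\bzeta_0+t\,\Id$ is invertible. This holds for all small $t>0$. Let $\hat B_0$ be the resulting affine right inverse of $\hat A_0$.

Let $\hat\varphi$ act as the identity on the first $k$ entries of $\R^{3k+2}$ and as $\varphi$ on the others. With $\boldsymbol{\Delta}:=\bv-A(B(\bv))$, put
\begin{align*}
\hat A_1(\ba,\bh,\bh',h_0,h_0')&:=\ba+\frac{(\bh-\bh')-(h_0-h_0')}{\beta-\alpha},\\
\hat B_1(\bv)&:=\big(A(B(\bv)),\;\beta(\boldsymbol{\Delta}+T),\;\alpha(\boldsymbol{\Delta}-T),\;\beta T,\;-\alpha T\big).
\end{align*}
Then $\hat A_1(\hat B_1(\bv))=A(B(\bv))+\boldsymbol{\Delta}=\bv$. Set $E_T:=\hat A_1\circ\hat\varphi\circ\hat A_0$ and $D_T:=\hat B_0\circ\hat\varphi^{-1}\circ\hat B_1$. By Lemmas~\ref{lem:mixed} and~\ref{lem:core}, $D_T(\mathcal{K}(E_T(\bu)))$ is an $L^2$ limit of reconstructions from the class in the statement. It remains to show that it approximates $B(\mathcal{K}(A(\bu)))$. We fix $t$ and let $T\to\infty$.

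\emph{Step 2: the decoder.} The point $D_T(\bv)$ is the point of $\{\boldsymbol{\omega}=\mathbf{0}\}$ at which $\ba=A(B(\bv))$, $q=q'=0$ and
\[
\bp=\varphi^{-1}(\beta(\boldsymbol{\Delta}+T))-T,\qquad\bp'=\varphi^{-1}(\alpha(\boldsymbol{\Delta}-T))+T .
\]
By \eqref{eq:inverse} and the recovery of $\bzeta_0$, the map $D_T$ is Lipschitz uniformly in $T\ge1$. Once $T\ge\|\boldsymbol{\Delta}\|_\infty$, we have $\bp=\bp'=\boldsymbol{\Delta}$. These are the values that the five functions take at $B(\bv)$, so $D_T(\bv)=B(\bv)$.

\emph{Step 3: the encoder.} We have
\[
E_T=\ba+\frac{[\varphi(\bp+T)-\varphi(q+T)]-[\varphi(\bp'-T)-\varphi(q'-T)]}{\beta-\alpha}.
\]
The functions $\ba$, $\bp-q$ and $\bp'-q'$ do not depend on $T$. Hence $E_T$ has linear growth, uniformly in $T$. At a point with $w\ne0$, all arguments of $\varphi$ have the sign of $w$ for large $T$. Let $\gamma\in\{\alpha,\beta\}$ be the corresponding slope. Then, at that point,
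\[
E_T=A+t\bzeta_0+\frac{t\gamma}{\beta-\alpha}(\zeta_2-\bzeta_1)=:A+tH,
\]
where $H$ has linear growth and does not depend on $t$.

Since $w(\bu)\ne0$ almost surely, dominated convergence gives $D_T(\mathcal{K}(E_T(\bu)))\to B(\mathcal{K}(A(\bu)+tH(\bu)))$ in $L^2$. Letting $t\to0$ completes the proof.
\end{proof}

Theorem~\ref{thm:extra} covers LeakyReLU and the hyperbolic activation of \cite{otto,bf}, whose graph has two asymptotes with distinct positive slopes. For $n_0>6n+3r+2$ it applies to the data of Corollary~\ref{cor:gap}. If $n$ is also large enough that $6n+3r+2\le M$, then among biorthogonal autoencoders of width at most $M$ the optimal error is bounded below with $l$ levels, and is at most $\eta$ with $l+1$ levels.

\subsection{From theory to practice: finite training sets}

The quantity $\tau$ in Theorem~\ref{thm:same} vanishes when the data leave enough directions unused, as small training sets always do.

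\begin{corollary}\label{cor:finite}
Let $\rho$ be bilipschitz, and let $\bu$ follow the empirical distribution of at most $n_0-k_1$ samples. Then
\[
\inf_{\SBAE(n_0,k_1,\dots,k_{l-1},r)}\err\;\le\inf_{\SAE(n_0,n_1,\dots,n_{l-1},r)}\err .
\]
\end{corollary}
\begin{proof}
The rank of $\cov[\bu]$ is less than $n_0-k_1$, so $\tau=0$ in \eqref{eq:sqrt}.
\end{proof}

The comparative study in \cite{bf} uses $200$ training samples, and its three skeletons have $n_0-k_1$ equal to $383$, $844$ and $4312$. The obstruction of Theorem~\ref{thm:lower}, which survives a doubling of the widths, therefore cannot appear in the optimal training loss of those experiments. Corollary~\ref{cor:finite} says nothing about the test error.

\section*{Conclusions}

We have compared biorthogonal and unconstrained symmetric autoencoders at equal latent dimension. Under the hypotheses stated above, we found
\begin{itemize}
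\item \emph{a separation at equal depth}: the unconstrained error can tend to zero while the biorthogonal error does not, even with wider layers;
\item \emph{the worst-case size of the loss}: at roughly double width it has order $\sqrt{\chi\sigma e}$, and with one more level and a constant factor in width it is zero.
\end{itemize}

The results have limits. The lower bound is proved for LeakyReLU and $r\ge2$, on data designed for the purpose. Its constants depend on the architecture, are very small, and are in part obtained by compactness. The upper bounds concern infima, and the networks approaching them may have diverging weights. We do not know whether the separation holds for the hyperbolic activation, or whether the gap can be a fraction of the variance independent of the architecture.

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By induction, the pre-activations of layer $j+1$ are affine on each cell of the first $j$ layers. The new cells are thus cut out of it by open or closed half-spaces. This proves convexity, and that the network is affine on each cell. For the count, take at most $M$ affine functions on $\R^k$, and choose one point for each pattern of negative values that occurs. Add the same small positive constant to all the functions. The chosen points now lie in different open regions of an arrangement of at most $M$ hyperplanes. Such an arrangement has at most $\sum_{i=0}^k\binom Mi\le(M+1)^k$ regions.
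\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
For $k=0,\dots,L$, let $s_k:=s\bmod m^{L-k}$ if $0<s<N$, and $s_k:=s$ otherwise. Thus $s_0=s$. For $k\ge1$, cut the real line at the $m+1$ points $t\in m^{L-k}\{0,\dots,m\}$. As long as $s_{k-1}$ stays in one of the resulting intervals, $(\bz,s_k)$ is an affine function of $(\bz,s_{k-1})$. For $k=L$ the same holds for $\Phi(\bz)$, because $\lfloor s\rfloor=s-s_L$ and $\lfloor s\rfloor\bmod m=\lfloor s_{L-1}\rfloor$ when $0<s<N$.

It therefore suffices that layer $k$ provide the functions $\ell$ and $\ell\,\mathbf{1}_{\{s_{k-1}>t\}}$, where $\ell$ is the constant $1$ or one of the $q+1$ coordinates of $(\bz,s_{k-1})$. On $K$ we have $|s_{k-1}-t|\ge\frac14$, the vector $\bz'$ is bounded, and $s_{k-1}=s$ unless $0<s<N$. So there is $T$ with $|\ell|\le T|s_{k-1}-t|$ on $K$. Then, on $K$,
\begin{gather*}
\rho(\ell)-\rho(-\ell)=(\alpha+\beta)\ell,\\
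\rho\big(T(s_{k-1}-t)+\ell\big)-\rho\big(T(s_{k-1}-t)\big)=\alpha\ell+(\beta-\alpha)\,\ell\,\mathbf{1}_{\{s_{k-1}>t\}}.
\end{gather*}
Constants are supplied by the biases, so this takes $2(q+1)+(m+1)(q+3)\le(m+3)(q+3)$ neurons.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Suppose first that each activation has the form $a\rho(bt+t_0)+a_0$ with $a,b\ne0$. The activation of layer $j$ is then $U_j\circ\rho\circ V_j$, with $U_j,V_j$ invertible and affine. Put $U_0:=\Id$ and $V_l:=\Id$. The pairs $V_j\circ A_j\circ U_{j-1}$ and $U_{j-1}^{-1}\circ B_j\circ V_j^{-1}$ are biorthogonal, and with activation $\rho$ they give the same reconstruction map.

In general, replace each activation $\varphi$ by the terms $\varphi_k$ of its defining sequence. The inverses also converge pointwise, since
\[
|\varphi_k^{-1}(y)-\varphi^{-1}(y)|\le\Lip(\varphi_k^{-1})\,|y-\varphi_k(\varphi^{-1}(y))| .
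\]
The reconstruction maps are then uniformly Lipschitz and converge pointwise. Dominated convergence gives convergence in $L^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bartlett} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10 (1998).
\bibitem{botteghi} N.~Botteghi, S.~Glas and C.~Brune. Deep invertible autoencoders for dimensionality reduction of dynamical systems. arXiv:2603.13496 (2026).
\bibitem{bf} S.~Brivio and N.~R. Franco. Deep symmetric autoencoders from the Eckart-Young-Schmidt perspective. arXiv:2506.11641 (2025). Accepted in \emph{SIAM Journal on Scientific Computing}.
\bibitem{huang} C.-W. Huang, L.~Dinh and A.~Courville. Augmented normalizing flows: bridging the gap between generative flows and latent variable models. arXiv:2002.07101 (2020).
\bibitem{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT} (2020).
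\bibitem{koehler} F.~Koehler, V.~Mehta and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML} (2021). arXiv:2010.01155.
\bibitem{kramer} M.~A. Kramer. Nonlinear principal component analysis using autoassociative neural networks. \emph{AIChE Journal} 37 (1991).
\bibitem{leecarlberg} K.~Lee and K.~T. Carlberg. Model reduction of dynamical systems on nonlinear manifolds using deep convolutional autoencoders. \emph{Journal of Computational Physics} 404 (2020).
\bibitem{lei} N.~Lei, Z.~Luo, S.-T. Yau and D.~X. Gu. Geometric understanding of deep learning. arXiv:1805.10451 (2018).
\bibitem{licausi} G.~Li~Causi, N.~Tonicello, L.~Magri and G.~Rozza. Convolutional symmetric autoencoders: enhancing latent stability via differential geometry. arXiv:2607.00669 (2026).
\bibitem{medina} P.~Medina and H.~P.~G. Lam. Sharp reconstruction bounds for autoencoders using the same forward map. arXiv:2609.20333 (2026).
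\bibitem{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. \emph{NeurIPS} (2014).
\bibitem{otto} S.~E. Otto, G.~R. Macchio and C.~W. Rowley. Learning nonlinear projections for reduced-order modeling of dynamical systems using constrained autoencoders. \emph{Chaos} 33 (2023). arXiv:2307.15288.
\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn-Minkowski Theory}, 2nd ed. Cambridge University Press (2014).
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT} (2016).
\bibitem{zhang} H.~Zhang, X.~Gao, J.~Unterman and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. \emph{ICML} (2020).
\end{thebibliography}

\end{document}
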